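# Limit Laws for the Bandwidth Chosen by Risk Estimation in Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Rice's rule for choosing the bandwidth of an estimate of the $r$th derivative of a function with $r+2$ square integrable derivatives. The kernel $w$ is even, compactly supported and of second order, and $w^{(r)}$ has bounded variation. For the tapered Fourier series estimate, with periodic equally spaced data and errors having bounded fourth moments, the selected bandwidth is asymptotically normal at Rice's rate if $uw(u)$ has $2r+1$ square integrable derivatives. This condition is necessary for the conclusion to hold for all such functions under normal errors. For the kernel estimate, with a criterion tapered at the boundary, we dispense with periodicity, equal spacing and a known constant variance, under a local averaging condition on the design and a moment condition. If $w^{(2r)}$ is square integrable, is Lipschitz near the origin, and gives rise to a regularly varying modulus of index $H\in(0,1]$, the limit is the minimizer of a parabola plus a fractional Brownian motion of index $H$.

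*Key words and phrases:* bandwidth choice, derivative estimation, unbiased risk estimation, fractional Brownian motion.

## 1. Introduction

An estimate of a derivative depends heavily on the amount of smoothing, and a bandwidth suited to the regression function is of the wrong order for its derivatives. Suppose that

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with independent errors, and let $\hat g(x;\lambda)$ be an estimate of $g=f^{(r)}$ with kernel $w$ and bandwidth $1/\lambda$. One would like to find the minimizer $\lambda_n^*$ of

$$MISE_n(\lambda)=E\int_0^1[\hat g(x;\lambda)-g(x)]^2\,dx. \tag{1.1}$$

Rice [18] proposed the minimizer $\hat\lambda_n$ of a nearly unbiased estimate of this risk. His Theorem 2 states that

$$n^{-q/2}(\hat\lambda_n-\lambda_n^*)\to N(0,\rho^2),\qquad q=1/(2r+5). \tag{1.2}$$

It concerns a tapered Fourier series estimate. It requires a periodic $f$, equal spacing, moments of all orders, a search confined to $\lambda\asymp n^q$, and $2r+3$ derivatives of $u^2w(u)$. Rice conjectured that the assumptions of periodicity, equal spacing and a very smooth kernel could be relaxed.

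For $r=0$, normal limits are known for smooth kernels in many settings (Rice [17]; Hall and Marron [8]; Härdle, Hall and Marron [11]; Xia and Li [22]; Benhenni, Girard and Louhichi [1]). Selectors for regression derivatives are studied in [4, 15, 16], and cross-validation for density derivatives in [3, 12]. Other selectors converge faster when more smoothness is available (Wu [21]). Maillard [14] approximates hold-out criteria for series density estimates by Brownian motion with a convex drift. For $r\ge1$ we know of no limit law for Rice's rule beyond (1.2).

In Section 2 we write the criterion for the kernel estimate with unequal spacing and unequal, unknown variances, tapering it at the boundary. Section 3 decomposes it. In Section 4 we find the limit law of its minimizer under conditions (A)–(D) below, which allow nonperiodic functions, random designs, and a search up to $\lambda=\sqrt n$. When $w^{(2r+1)}\in L_2$ we obtain (1.2) with an explicit variance, which confirms the conjecture for this estimate. Rougher kernels satisfying (C) give slower rates and a one-parameter family of limits. For example, the first derivative of a local quadratic fit with Epanechnikov weights gives Chernoff's distribution and the relative rate $n^{-1/21}$, instead of $n^{-1/14}$. The risk in these results is weighted by the taper. If $f^{(r+2)}$ is bounded near the endpoints, a narrow taper allows the same conclusions for (1.1).

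In Section 5 we return to Rice's own estimate. Among the admissible kernels defined below, and for normal errors, (1.2) holds for every nonconstant periodic $f$ with $f^{(r+2)}\in L_2$ if and only if $(uw)^{(2r+1)}\in L_2$. Section 6 contains some remarks.

## 2. Risk Estimation

Let $r\ge0$. We write $\|\cdot\|$ for the $L_2$ norm, $k_\lambda(u)=\lambda k(\lambda u)$, and $k_\lambda^{(j)}$ for the $j$th derivative of $k_\lambda$. Derivatives are weak derivatives, taken on the whole line in the case of kernels. Call $w$ *admissible* if it is even, vanishes off $[-1,1]$, has $\int w=1$ and $\mu=\int u^2w\ne0$, and $K=w^{(r)}$ is a function of bounded variation.

The criterion is built as follows.

- Divide $[0,1]$ into consecutive intervals $J_i$, the *cells*, of lengths $\Delta_i$, with $x_i$ in the closure of $J_i$. Let $Y=y_i$ on $J_i$.

- Away from the boundary use the estimate of Gasser and Müller [7], $\hat g(\cdot\,;\lambda)=w_\lambda^{(r)}*Y$.

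- Fix a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\phi_n(x)=\psi(x/b_n)\psi((1-x)/b_n)$, where $0<b_n\to b\in[0,\frac14)$. Let $\phi$ be the limit of $\phi_n$ on $(0,1)$, so that $\phi=1$ if $b=0$.

- Let $\Lambda_n=[l_n,\sqrt n]$, where $l_nb_n\to\infty$ and $l_n=o(n^q)$.

- Let $\hat V_n=n\sum_{i=2}^{n-1}\phi_n(x_i)\Delta_i^2(y_i-y_{i-1})(y_i-y_{i+1})$.

We estimate $M_n(\lambda)=E\int\phi_n(\hat g-g)^2$, up to a term free of $\lambda$, by

$$\hat R_n(\lambda)=\int\phi_n\hat g^2-2(-1)^r\int Y(\phi_n\hat g)^{(r)}+2(-1)^rw^{(2r)}(0)\frac{\lambda^{2r+1}}{n}\hat V_n. \tag{2.1}$$

Let $\hat\lambda_n$ and $\lambda_n^*$ be measurably chosen minimizers of $\hat R_n$ and $M_n$ over $\Lambda_n$.

For $r=1$ the middle term of (2.1) is $-2\sum(y_{i+1}-y_i)\phi_n\hat g$, with $\phi_n\hat g$ evaluated where $J_i$ meets $J_{i+1}$. Thus (2.1) is a weighted form of criterion (2.8) of [18]. Integration by parts is used similarly in [12], and a taper in [10]. Here the taper removes boundary terms in which single observations would appear without averaging.

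Write $\varepsilon_i=\sigma_ie_i$, where the $e_i$ are independent with mean $0$ and variance $1$. The design and the errors may depend on $n$. Put $d_n=n\Delta_i$ and $v_n=n\Delta_i\sigma_i^2$ on $J_i$. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal *blocks*, and let $\bar v_n$ be the step function of block averages of $v_n$. Finally, put

$$L=(-1)^r(w*w-2w)^{(2r)},\qquad \omega(s)=\|e^{(2r+1)s}L(e^s\,\cdot)-L\|.$$

Our assumptions are these.

**(A)** $f^{(r+2)}\in L_2[0,1]$ and $\beta=\frac14\mu^2\int\phi\,(f^{(r+2)})^2>0$.

**(B)** The $\sigma_i$ and the block averages of $d_n^2$ are uniformly bounded, $\bar v_n\to v$ in measure, and $V=\int\phi v>0$.

**(C)** $w$ is admissible, and $w^{(2r)}$ is in $L_2$ and is Lipschitz near $0$. For some $H\in(0,1]$, $\omega(ts)/\omega(s)\to t^H$ as $s\downarrow0$, for each $t>0$.

**(D)** $\sup_{i,n}E|e_i|^p<\infty$ for some $p>\max\{2+2/(4r+9),\,1/H\}$.

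To illustrate (B), let $F$ have a positive continuous density on $[0,1]$, let $\sigma_i=\sigma(x_i)$ with $\sigma$ positive and continuous, and cut the cells at midpoints. If $x_i=F^{-1}(i/n)$, then (B) holds with $v=\sigma^2/F'$.

If the $x_i$ are an ordered sample from $F$, then (B) holds almost surely with $v=3\sigma^2/(2F')$ (cf. [5]), and our results apply conditionally on the design. Indeed, for $1<i<n$ we have $n\Delta_i=(1+o(1))(E_i+E_{i+1})/(2F'(x_i))$, with independent standard exponentials $E_i$. Average the first three powers of $(E_i+E_{i+1})/2$ over runs of $\lfloor n^{1/3}\rfloor$ consecutive indices. By Markov's inequality with a high moment and the Borel–Cantelli lemma, these averages tend uniformly to $1$, $\frac32$ and $3$. Each block contains on the order of $n^{1/6}$ runs, and (B) follows.

We will use the constants

$$\theta=\left[\frac{4\beta}{(2r+1)\|K\|^2V}\right]^q,\qquad \lambda_0=\theta n^q,\qquad \Gamma=\frac{2\sqrt2\,\|\phi v\|}{(2r+1)(2r+5)\|K\|^2V}. \tag{2.2}$$

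## 3. The Kernel Estimate

In this section (A)–(D) are in force. The letters $c,C$ denote positive constants, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. Fix $\alpha\in(1/p,H)$, and let $\tilde w(t)=\int w(u)e^{-itu}du$.

With $\delta_n=\max\Delta_i$, condition (B) gives, for every interval $I$,

$$\int_I(1+d_n)^2\le C(|I|+n^{-1/2}),\qquad \delta_n\le Cn^{-5/6},\qquad n^2\sum\Delta_i^4\le C\delta_n. \tag{3.1}$$

The second bound follows from the first on taking $I=J_i$, and the third on taking $I=[0,1]$.

**Lemma 1.** *For $s,t\in(0,1]$:*

(i) *$cs\le\omega(s)\le C(1+s/t)\omega(t)$, and $\omega(s)\le C(s/t)^\alpha\omega(t)$ if $s\le t$.*

(ii) *$\|(w_{e^s}-w)^{(j)}\|\le C\omega(s)$ for $-2\le j\le2r$, where negative orders denote compactly supported primitives.*

(iii) *$\|L(\cdot+s)-L\|\le C\omega(s)$.*

*Proof.* The map $L\mapsto e^{(2r+1)s}L(e^s\cdot)$ multiplies norms by $e^{(2r+1/2)s}$, so $\omega(s)\ge s\|L\|/2$. The last bound in (i) is Potter's inequality [2, Theorem 1.5.6]. The triangle inequality gives $\omega(s)\le Ck\,\omega(s/k)$, and $k=\lceil s/t\rceil$ yields the remaining bound.

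By Plancherel's theorem,

$$2\pi\omega(s)^2=\int t^{4r}[\tilde w(e^{-s}t)-\tilde w(t)]^2\,[2-\tilde w(e^{-s}t)-\tilde w(t)]^2dt. \tag{3.2}$$

Without the last factor the integral is $2\pi\|(w_{e^s}-w)^{(2r)}\|^2$. Over a bounded set both integrals are $O(s^2)$, and the last factor tends to $4$ as $|t|\to\infty$. This proves (ii) for $j=2r$. The function $w_{e^s}-w$ has zero integral and first moment, so the other cases follow from Poincaré's inequality.

For (iii) we may take $s$ small. Inserting $L(z)$ and averaging over $z\in[u,u+s]$ gives

$$\|L(\cdot+s)-L\|^2\le\frac Cs\iint_{|u-z|\le s}[L(u)-L(z)]^2\,du\,dz.$$

Since $K*K$ is Lipschitz, $L$ is Lipschitz near $0$, and a neighborhood of the origin contributes $O(s^2)$. Elsewhere substitute $z=e^tu$, taking $t>0$ by symmetry. The contribution is at most $Cs^{-1}\int_0^{Cs}[\omega(t)+t]^2dt\le C\omega(s)^2$. ∎

We say that $G(u,z)$ has *size* $A$ at scale $\lambda$ if it vanishes for $|u-z|>C/\lambda$, and all its sections $G(u,\cdot)$ and $G(\cdot,z)$ have $L_2$ norm at most $A\lambda^{1/2}$. The associated integral operator then has norm $O(A)$ on $L_2$ and on $L_\infty$. By Minkowski's inequality, sizes multiply under composition, up to a constant. Convolution with $w_\lambda^{(j)}$ has size $O(\lambda^j)$. By Lemma 1, if $\lambda'=\lambda e^t$ with $0<t\le1$, convolution with $(w_{\lambda'}-w_\lambda)^{(j)}$ has size $O(\lambda^j\omega(t))$.

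Let $\mathcal E=\varepsilon_i$ on $J_i$, and put

$$G_{ij}=\iint_{J_i\times J_j}G,\qquad U(G)=\sum_{i\ne j}G_{ij}\varepsilon_i\varepsilon_j.$$

**Lemma 2.** *Let $G$ have size $A$ at a scale $1\le\lambda\le\sqrt n$, and let $\chi\in L_2$.*

(i) *$\|U(G)\|_p\le CA\lambda^{1/2}/n$.*

(ii) *$\|\langle\mathcal E,\chi\rangle\|_p^2\le Cn^{-1}\int d_n\chi^2$, and $\int_0^1(1+d_n)(G\chi)^2\le CA^2\|\chi\|^2$.*

(iii) *If $G$ is symmetric, the matrix $(|G_{ij}|)$ has spectral norm at most $CA/n$.*

*Proof.* Burkholder's and Minkowski's inequalities give $\|\sum X_i\|_p^2\le C\sum\|X_i\|_p^2$ for martingale differences. Applying this twice, and then the Cauchy–Schwarz inequality,

$$\|U(G)\|_p^2\le C\sum G_{ij}^2\le\frac C{n^2}\iint d_n(u)d_n(z)G^2\le\frac{CA^2\lambda}{n^2}\int d_n^2.$$

One application gives the first part of (ii). The second follows from (3.1) and $(G\chi)(u)^2\le A^2\lambda\int_{|z-u|\le C/\lambda}\chi^2$. Finally, (3.1) gives $\sum_j|G_{ij}|\Delta_j\le n^{-1}\int_{J_i}\int|G|\,d_n(z)\,dz\,du\le CA\Delta_i/n$, and (iii) follows from Schur's test. ∎

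The first two terms of (2.1) equal $\langle Y,G_\lambda Y\rangle$, where

$$G_\lambda(u,z)=G_\lambda^1(u,z)-2(-1)^r\sum_{j=0}^r\binom rj\phi_n^{(j)}(u)\,w_\lambda^{(2r-j)}(u-z),$$

$$G_\lambda^1(u,z)=\int\phi_n(x)\,w_\lambda^{(r)}(x-u)\,w_\lambda^{(r)}(x-z)\,dx.$$

Writing $\phi_n(x)=\phi_n(u)+[\phi_n(x)-\phi_n(u)]$, we obtain

$$G_\lambda(u,z)=\phi_n(u)\lambda^{2r}L_\lambda(u-z)+G_\lambda^\circ(u,z). \tag{3.3}$$

Since $\phi_n^{(j)}=O(b_n^{-j})$, the rule for compositions shows that $G^\circ_{\lambda'}-G^\circ_\lambda$ has size $O(\lambda^{2r}\omega(t)/(\lambda b_n))$. Hence $G_{\lambda'}-G_\lambda$ has size $O(\lambda^{2r}\omega(t))$.

Extend $f$ to a compactly supported function with $r+2$ derivatives in $L_2$. Values outside $[0,1]$ will not matter, because $\lambda b_n\to\infty$. On $[0,1]$ we have $Y=f+\eta+\mathcal E$ with $|\eta|\le C\delta_n$. Let $W$ be convolution with $w_\lambda$, and let $D$ be differentiation. Set $\lambda=\lambda_0e^s$, and let $S_n$ be the range of $s$ corresponding to $\Lambda_n$. Then

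$$\langle Y,G_\lambda Y\rangle=\int\phi_n(Wg-g)^2-\int\phi_ng^2+\sum_i(G_\lambda)_{ii}\varepsilon_i^2+\lambda_0^{-4}Z_n(s), \tag{3.4}$$

where

$$\lambda_0^{-4}Z_n(s)=U(G_\lambda)+\langle\mathcal E+\eta,\ell_\lambda\rangle+\langle\mathcal E,(G_\lambda+G_\lambda^T)\eta\rangle+\langle\eta,G_\lambda\eta\rangle. \tag{3.5}$$

Here, by integration by parts,

$$\ell_\lambda=(G_\lambda+G_\lambda^T)f=2(-1)^rD^r(W\phi_nW-\phi_nW-W\phi_n)g. \tag{3.6}$$

We close the section with the bias. The function $\kappa(u)=\int_{|u|}^1(t-|u|)w(t)\,dt$, $|u|\le1$, has integral $\mu/2$ and satisfies $Wg-g=\lambda^{-2}\kappa_\lambda*g''$. The first term of (3.4) is therefore $\lambda^{-4}\beta_n(s)$, with $\beta_n(s)=\int\phi_n(\kappa_\lambda*g'')^2$. The first two derivatives of $\kappa_\lambda$ with respect to $s$ are the rescalings of $\kappa+u\kappa'$ and $\kappa+3u\kappa'+u^2w$. These are integrable and have integral zero. Since $g''\in L_2$ and $l_n\to\infty$,

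$$\beta_n\to\beta,\qquad\beta_n'\to0,\qquad\beta_n''\to0\qquad\text{uniformly on }S_n. \tag{3.7}$$

## 4. Theoretical Results

Lemma 3 derives the limit law from four properties of a criterion. Lemmas 4–6 verify them for (2.1), and Theorem 1 collects the result. The argument in Lemma 3 follows the method of Kim and Pollard [13] and does not differentiate the criterion.

Let $B_H$ be the centered continuous Gaussian process on the line with $B_H(0)=0$ and $E[B_H(t)-B_H(t')]^2=|t-t'|^{2H}$. Put

$$T_H=\arg\min_t\,[t^2+B_H(t)].$$

The minimizer is almost surely unique, since the increments are nondegenerate [13, Lemma 2.6]. The law of $T_1$ is $N(0,\frac14)$, and that of $T_{1/2}$ is Chernoff's distribution.

Define

$$m_n(s;\nu)=e^{-4s}\beta_n(s)+\frac{4\beta\nu}{2r+1}e^{(2r+1)s},\qquad m(s)=\beta e^{-4s}+\frac{4\beta}{2r+1}e^{(2r+1)s}.$$

Call a remainder *negligible* if it is $o_p(m(s))$ uniformly on $S_n$ and $o_p(1/\lambda_0)$ uniformly on $[-1,1]$. Let $a_n\to0$ satisfy

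$$a_n^2\sim\Gamma\lambda_0^{-1/2}\omega(a_n). \tag{4.1}$$

Such a sequence exists, and $a_n\ge c\lambda_0^{-1/2}$ by Lemma 1(i).

**Lemma 3.** *Let $\omega$ satisfy Lemma 1(i), let $\alpha p>1$, and let $\beta_n$ satisfy (3.7). Suppose that:*

(a) *$\lambda_0^4M_n=m_n(s;\nu_n)$ plus a negligible term, where $\nu_n\to1$.*

(b) *Apart from a term free of $s$, $\lambda_0^4\hat R_n=m_n(s;\hat\nu_n)+Z_n(s)$ plus a negligible term, where $\hat\nu_n-\nu_n=o_p(\lambda_0^{-1/2})$.*

(c) *$Z_n$ is continuous, and for $s,s+t\in S_n$ with $0<t\le1$,*
$$\|Z_n(s+t)-Z_n(s)\|_p\le C\lambda_0^{-1/2}m(s)e^{-|s|/2}\omega(t).$$

(d) *For every nonrandom $s_n\to0$, the finite dimensional distributions of*
$$X_n(t)=\frac{Z_n(s_n+a_nt)-Z_n(s_n)}{2(2r+5)\beta a_n^2}$$
*converge to those of $B_H$.*

*Then $\lambda_n^*\sim\lambda_0$, and $a_n^{-1}\log(\hat\lambda_n/\lambda_n^*)\to T_H$ in distribution.*

*Proof.* The function $m$ is strictly convex, has its minimum at $0$, and $m''(0)=4(2r+5)\beta$. Let $s_n$ minimize $m_n(\cdot\,;\nu_n)$ on $[-1,1]$. By (3.7), $s_n\to0$ and

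$$m_n(s;\nu_n)-m_n(s_n;\nu_n)\ge c(s-s_n)^2,\qquad|s|\le1. \tag{4.2}$$

By (a), $\lambda_0^4M_n=m(s)(1+o(1))$ uniformly, so $\lambda_n^*\sim\lambda_0$. Then (a) and (4.2) give

$$\log(\lambda_n^*/\lambda_0)=s_n+o(\lambda_0^{-1/2}). \tag{4.3}$$

Next, $\sum_k2^{k/p}\omega(2^{-k}t)\le C\omega(t)$. Dyadic chaining therefore shows that the bound in (c) also holds for the oscillation of $Z_n$ over $[s,s+t]$. Let $O_j$ be its oscillation over $[j,j+1]\cap S_n$. Since $m$ increases away from $0$,

$$\sup_{S_n}\frac{|Z_n(s)-Z_n(0)|}{m(s)}\le C\sum_j\frac{O_j}{m(j)}=O_p(\lambda_0^{-1/2}).$$

Up to a term free of $s$, the scaled criterion is thus $m(s)(1+o_p(1))$ uniformly. Hence $\hat s=\log(\hat\lambda_n/\lambda_0)\to0$ in probability.

By (c) and (4.1), $\|X_n(t)-X_n(t')\|_p\le C|t-t'|^\alpha$ when $|t-t'|\le1$ and the corresponding values of $s$ lie in $[-1,1]$. So $X_n$ is tight on compact intervals. Also, the supremum of $|X_n|$ over such $t$ with $|t|\le2^k$ has norm $O(2^k)$. Summing over $k$ gives $|X_n(t)|\le O_p(1)(1+|t|)^{3/2}$ uniformly for $|s_n+a_nt|\le1$.

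On this range, the increment of $\lambda_0^4\hat R_n$ from $s_n$ to $s_n+a_nt$, divided by $2(2r+5)\beta a_n^2$, equals

$$\frac{m_n(s_n+a_nt;\nu_n)-m_n(s_n;\nu_n)}{2(2r+5)\beta a_n^2}+X_n(t)+o_p(1+|t|).$$

This is nonpositive at $\hat t=(\hat s-s_n)/a_n$, so (4.2) gives $\hat t=O_p(1)$. On compact intervals the process converges weakly to $t^2+B_H(t)$. Tight minimizers converge in law when the continuous limit process has a unique minimizer [13, Theorem 2.7]. Thus $\hat t\to T_H$, and (4.3) completes the proof. ∎

**Lemma 4.** *Under* (A)–(D), *properties* (a) *and* (b) *hold, with $Z_n$ given by (3.5).*

*Proof.* Put $\tilde V_n=n\sum\phi_n(x_i)\Delta_i^2\varepsilon_i^2$, $\hat\nu_n=\tilde V_n/V$ and $\nu_n=E\hat\nu_n$. Since $\phi_n$ varies by $o(1)$ over a cell or a block, $E\tilde V_n=\int\phi_n\bar v_n+o(1)\to V$.

Let $a=\min(p,3)/2$. The inequality of von Bahr and Esseen [20], $E|\sum X_i|^a\le2\sum E|X_i|^a$ for independent centered variables and $1\le a\le2$, gives

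$$E|\tilde V_n-E\tilde V_n|^a\le Cn^{1-a}\int d_n^{2a-1}\le Cn^{1-a}.$$

By (D), $1-1/a>q/2$. Therefore $\hat\nu_n-\nu_n=o_p(\lambda_0^{-1/2})$.

The variables $(y_i-y_{i-1})(y_i-y_{i+1})-\varepsilon_i^2$ are 2-dependent, with means $O(\delta_n^2)$ and bounded variances. By (3.1), $\hat V_n-\tilde V_n=O_p(n^{-5/12})=o_p(1/\lambda_0)$.

We turn to the diagonal terms. Let $I_i$ indicate that $x_i$ is within $3b_n$ of an endpoint. Because $K$ has bounded variation, $G_\lambda^1$ is Lipschitz in each variable with constant $O(\lambda^{2r+2})$. Also $G_\lambda^1(x_i,x_i)=\lambda^{2r+1}\int\phi_n(x_i+u/\lambda)K(u)^2du$, and $K^2$ is even. Hence, on $J_i\times J_i$,

$$G_\lambda^1=\lambda^{2r+1}\big[\|K\|^2\phi_n(x_i)+O(\lambda\delta_n+(\lambda b_n)^{-2}I_i)\big].$$

The same expansion holds for $G_\lambda$, with $\|K\|^2$ replaced by $\|K\|^2-2(-1)^rw^{(2r)}(0)$. For the term $j=0$ this uses the Lipschitz condition in (C). For $j=1$ it uses $w^{(2r-1)}(0)=0$, and the terms with $j\ge2$ fall within the stated error.

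By (3.1), $n\sum\Delta_i^2\sigma_i^2=O(1)$ and $n\sum I_i\Delta_i^2\sigma_i^2=O(b_n)$. So the diagonal term of (3.4) and the last term of (2.1) add up to

$$\frac{\lambda^{2r+1}}n\Big[\|K\|^2\tilde V_n+O_p\big(n^{-5/12}+\lambda\delta_n+\lambda^{-2}b_n^{-1}\big)\Big],$$

uniformly on $\Lambda_n$. After multiplication by $\lambda_0^4$ the error is negligible, since $q\le\frac15$ and $l_nb_n\to\infty$. This proves (b).

The variance part of $M_n$ is $\sum(G_\lambda^1)_{ii}\sigma_i^2$, and is expanded in the same way. Since $|w_\lambda^{(r)}*\eta|\le C\lambda^r\delta_n$, the bias part differs from $\lambda^{-4}\beta_n(s)$ by $O(\lambda^{r-2}\delta_n+\lambda^{2r}\delta_n^2)$. Relative to $\lambda^{-4}+\lambda^{2r+1}/n$ this is $O(\sqrt n\,\delta_n)=O(n^{-1/3})$, which proves (a). ∎

**Lemma 5.** *Under* (A)–(D), *property* (c) *holds. Moreover, the increments of*

$$Z_n(s)-\lambda_0^4\,U\big(\phi_n(u)\lambda^{2r}L_\lambda(u-z)\big)$$

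*satisfy the bound in* (c) *with $C$ replaced by $o(1)$.*

*Proof.* Let $\lambda'=\lambda e^t$, and let $W'$ be the corresponding convolution. From (3.6),

$$\ell_{\lambda'}-\ell_\lambda=2(-1)^r\big[D^r(W'-W)\phi_n(W'-I)g+(W-I)D^r\phi_n(W'-W)g\big].$$

Expand the last derivative by Leibniz's rule, and substitute

$$(W'-I)g=\lambda'^{-2}\kappa_{\lambda'}*g'',\qquad D^j(W'-W)g=(w_{\lambda'}-w_\lambda)^{(j-2)}*g''.$$

This gives $\ell_{\lambda'}-\ell_\lambda=\lambda^{r-2}\omega(t)\,\mathcal Tg''$, where $\mathcal T$ has size $O(1)$.

Both $D^r(W'-W)$ and $W-I$ annihilate constants. Since $\phi_n^{(j)}$ varies by $O(b_n^{-j}/(\lambda b_n))$ over distances $C/\lambda$, we have $\sup|\mathcal T1|\le C/(\lambda b_n)$. Hence $\mathcal T\chi\to0$ uniformly for each continuous $\chi$ of compact support. Approximating $g''$ in $L_2$ by such functions and using Lemma 2(ii), we get $\int_0^1(1+d_n)(\mathcal Tg'')^2\to0$, uniformly in $\lambda$ and $t$. Therefore

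$$\|\langle\mathcal E+\eta,\ell_{\lambda'}-\ell_\lambda\rangle\|_p=o(n^{-1/2}\lambda^{r-2}\omega(t)).$$

By (3.3) and Lemma 2, the increment of $U(G_\lambda)$ has norm $O(n^{-1}\lambda^{2r+1/2}\omega(t))$, and that of $U(G_\lambda^\circ)$ is of smaller order. The last two terms of (3.5) have increments of norm $O((n^{-1/2}\delta_n+\delta_n^2)\lambda^{2r}\omega(t))$, which is also of smaller order. Finally,

$$\lambda_0^4\big(n^{-1}\lambda^{2r+1/2}+n^{-1/2}\lambda^{r-2}\big)\le C\lambda_0^{-1/2}m(s)e^{-|s|/2}. \tag{4.4}$$

Continuity of $Z_n$ follows from the same bounds on the kernels. ∎

We need the following case of de Jong's theorem [6, Theorem 5.2]. Let the $e_i$ be independent and standardized, with uniformly integrable squares. Let $A$ be symmetric with zero diagonal, and let its spectral norm be of smaller order than its Frobenius norm $\|A\|_F$. Then $e^TAe/(\sqrt2\|A\|_F)\to N(0,1)$.

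**Lemma 6.** *Under* (A)–(D), *property* (d) *holds.*

*Proof.* Fix real numbers $c_j$ and $t_j$, and let $\tau^2=\operatorname{Var}\sum c_jB_H(t_j)$. Put $\bar\lambda=\lambda_0e^{s_n}$, $\lambda_j=\bar\lambda e^{a_nt_j}$, and

$$k_n=\frac{\sum_jc_j(\lambda_j^{2r}L_{\lambda_j}-\bar\lambda^{2r}L_{\bar\lambda})}{\lambda_0^{2r+1/2}\omega(a_n)}.$$

By Lemma 5, (2.2) and (4.1), it suffices to show that

$$nU\big(\phi_n(u)k_n(u-z)\big)\to N(0,2\tau^2\|\phi v\|^2).$$

We have $\|\lambda'^{2r}L_{\lambda'}-\lambda^{2r}L_\lambda\|=\lambda^{2r+1/2}\omega(\log(\lambda'/\lambda))$. Polarization and (C) thus give $\|k_n\|\to\tau$. By Lemma 2(i) we may assume $\tau>0$. By Lemma 1,

$$\sup_{|t|\le\lambda_0^{-2}}\|k_n(\cdot+t)-k_n\|\le C(\lambda_0a_n)^{-\alpha}\to0.$$

Lemma 2(i) therefore lets us replace $k_n$ by its moving average over $[-\lambda_0^{-2},\lambda_0^{-2}]$, and $\phi_n(u)$ by $\phi_n((u+z)/2)$. Call the resulting symmetric kernel $G$. Now $\sup k_n^2$ and $\|k_n'\|$ are both $O(\lambda_0^2)$.

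If $u$ and $z$ each move by at most $n^{-1/2}$, then $G$ changes by at most $Ck^\sharp(u-z)$, where

$$k^\sharp(x)=\int_{|t|\le2n^{-1/2}}|k_n'(x+t)|\,dt+n^{-1/2}b_n^{-1}|k_n(x)|.$$

Since $2q<\frac12$, we have $\|k^\sharp\|\to0$.

Let $\chi$ be $v_n$ or $\bar v_n$, and consider the $L_2$ space with weight $\chi(u)\chi(z)$. The norm of $k(u-z)$ in this space is at most $\|\chi\|\|k\|$. So $G$ is bounded there, and lies within $o(1)$ of its averages over products of cells and over products of blocks. The two weights give the same norm to any function that is constant on products of blocks. Hence

$$n^2\sum_{i,j}\sigma_i^2\sigma_j^2G_{ij}^2=\iint\bar v_n(u)\bar v_n(z)G^2+o(1)\to\tau^2\|\phi v\|^2.$$

The limit holds because $\bar v_n\to v$ boundedly in measure and the support of $k_n$ shrinks to $0$.

The terms with $i=j$ contribute $O(\lambda_0^2\delta_n)\to0$. Since $G$ has size $O(\lambda_0^{-1/2})$, Lemma 2(iii) shows that the matrix of $nU(G)$ has spectral norm $O(\lambda_0^{-1/2})$. De Jong's theorem applies. ∎

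Lemmas 3–6 together prove the main result for the kernel estimate.

**Theorem 1.** *Assume* (A)–(D), *and let $a_n$ satisfy (4.1). Then $\lambda_n^*\sim\theta n^q$ and*

$$\frac{\hat\lambda_n-\lambda_n^*}{a_n\lambda_n^*}\to T_H\quad\text{in distribution.}$$

**Corollary 1.** *Assume* (A), (B), *and* (D) *with $H=1$. Let $w$ be admissible, with $w^{(2r+1)}\in L_2$ and $w^{(2r)}$ Lipschitz near $0$. Put $\omega_1=\|(2r+1)L+uL'\|$. Then (1.2) holds with*

$$\rho^2=\frac{2\theta\,\omega_1^2\int\phi^2v^2}{(2r+1)^2(2r+5)^2\|K\|^4V^2}. \tag{4.5}$$

*Proof.* Here $L'\in L_2$, so $\omega(s)\sim\omega_1s$. Thus (C) holds with $H=1$, and $a_n=\Gamma\omega_1\lambda_0^{-1/2}$. ∎

**Corollary 2.** *Let $w\propto(1-u^2)^\gamma$ on $(-1,1)$, with $\gamma\ge0$ and $\gamma>2r-\frac12$. Then* (C) *holds with $H=\min(1,\gamma-2r+\frac12)$. Under* (A), (B) *and* (D), *Theorem 1 applies with $a_n$ a constant multiple of*

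$$n^{-q/(4-2H)},\qquad n^{-q/2}(\log n)^{1/2},\qquad n^{-q/2},$$

*according as $\gamma$ is less than, equal to, or greater than $2r+\frac12$.*

*Proof.* The last case is Corollary 1. Otherwise $w^{(2r)}$ is smooth inside $(-1,1)$. Near $\pm1$ it equals $(1-|u|)_+^{H-1/2}$ times a smooth function with a value $h\ne0$ at $\pm1$. For $H<1$, rescaling near $\pm1$ gives

$$\|(w_{e^s}-w)^{(2r)}\|^2\sim2h^2s^{2H}\int\big[(x+1)_+^{H-1/2}-x_+^{H-1/2}\big]^2dx.$$

For $H=1$ the corresponding expression is $\frac12h^2s^2\log(1/s)$. Both dominate $s^2$, so by (3.2) $\omega(s)^2$ is asymptotically four times as large. Now solve (4.1). ∎

Fitting a polynomial of degree $r+1$ to $Y$ with Epanechnikov weights gives $\gamma=r+1$, by Rodrigues' formula. For $r=1$ we find $\|K\|^2=15/7$ and $\omega(s)^2\sim450s$. If $b=0$ and $v$ is constant, then

$$(9\lambda_n^*/16)^{1/3}(\hat\lambda_n/\lambda_n^*-1)\to T_{1/2}.$$

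To treat (1.1), the estimate must be defined at the boundary. For $0\le x<1/\lambda$ let

$$\hat g(x;\lambda)=\lambda^{r+1}\int K^\circ(\lambda x,\lambda u)Y(u)\,du.$$

Here $K^\circ$ is bounded and supported in $[0,1]\times[0,2]$, and the formula is to return $Y^{(r)}(x)$ whenever $Y$ is a polynomial of degree at most $r+1$. The right endpoint is treated symmetrically.

**Theorem 2.** *Assume* (A)–(D). *Suppose that $f^{(r+2)}$ is bounded near $0$ and $1$, and that $b_n=o(n^{-q/2})$. Then Theorem 1 and its corollaries hold with $\lambda_n^*$ a minimizer over $\Lambda_n$ of the unweighted risk (1.1).*

One may take $b_n=n^{-2q/3}$ and $l_n=n^{3q/4}$.

*Proof.* Write $\lambda_0^4MISE_n=\lambda_0^4M_n+N_n(s)$, where $N_n\ge0$. We bound the contribution to $N_n$ from $x\le2b_n$ for $|s|\le1$; the other end is the same.

Write $\hat g(x;\lambda)=\int k_s(x,u)Y(u)\,du$, and let $P_x$ be the Taylor polynomial of $f$ at $x$ of degree $r+1$. Within $C/\lambda_0$ of $x$ we have $|f+\eta-P_x|\le C\lambda_0^{-r-2}$. Hence, for any $k$ supported there,

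$$E\Big[\int k\,(Y-P_x)\Big]^2\le\frac Cn\int(1+d_n)k^2. \tag{4.6}$$

Taking $k=k_s(x,\cdot)$ shows that the mean square error at $x$ is $O(\lambda_0^{-4})$. So $N_n=O(b_n)$.

Now take $k=k_s(x,\cdot)-k_{s'}(x,\cdot)$, which annihilates $P_x$, and integrate (4.6) over $x$. By Lemma 1(ii) and (3.1), the range $3/\lambda_0\le x\le2b_n$ gives $O(\lambda_0^{-4}b_n\omega(|s-s'|)^2)$. The range $x<3/\lambda_0$ gives $o(\lambda_0^{-5})$ as $s-s'\to0$. This follows from the Cauchy–Schwarz inequality, (3.1), and continuity of dilation in $L_4$. Applying the Cauchy–Schwarz inequality on each range,

$$|N_n(s)-N_n(s')|\le Cb_n\omega(|s-s'|)+o(1/\lambda_0)\qquad\text{as }s-s'\to0.$$

Let $s^\circ$ be the value of $s$ minimizing $MISE_n$. Since $N_n\ge0$ and $N_n(0)\to0$, we have $s^\circ\to0$. Put $t=|s^\circ-s_n|/a_n$, with $s_n$ as in (4.2). By (4.2) and Lemma 1(i),

$$ca_n^2t^2\le Cb_n(1+t)\omega(a_n)+o(1/\lambda_0)=o(a_n^2)(1+t).$$

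Thus $t\to0$, and the result follows from (4.3). ∎

## 5. The Tapered Fourier Series Estimate

Now let $x_j=j/n$. Let $f$ be nonconstant and of period 1, with $f^{(r+2)}\in L_2$, and let the errors have a known common variance $\sigma^2>0$. Sums over $k$ run over $-n/2<k\le n/2$. Put

$$\hat y_k=n^{-1/2}\sum_jy_je^{-2\pi ijk/n}=\sqrt n\,f_{kn}+\hat\varepsilon_k,\qquad t_k=2\pi k/\lambda.$$

Rice's estimate has Fourier coefficients $(2\pi ik)^r\tilde w(t_k)\hat y_k/\sqrt n$. Up to a term free of $\lambda$, his criterion is

$$\hat R_n(\lambda)=\frac1n\sum_k(2\pi k)^{2r}\big\{[\tilde w(t_k)^2-2\tilde w(t_k)]\,|\hat y_k|^2+2\sigma^2\tilde w(t_k)\big\}. \tag{5.1}$$

Let $\hat\lambda_n$ and $\lambda_n^*$ be the smallest minimizers of (5.1) and (1.1) over $[l_n,\sqrt n]$, where $l_n\to\infty$ and $l_n=o(n^q)$. Use the constants (2.2) with $\phi=1$ and $v=\sigma^2$, and define

$$\Xi(t)=2t^{2r+1}[1-\tilde w(t)]\,\tilde w'(t).$$

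Since $\tilde w(t)\to0$ at infinity, $\Xi\in L_2$ if and only if $(uw)^{(2r+1)}\in L_2$.

**Theorem 3.** *Let $w$ be any admissible kernel.*

(i) *If $(uw)^{(2r+1)}\in L_2$ and the errors have bounded fourth moments, then (1.2) holds. The variance is (4.5), with $\omega_1^2=(2\pi)^{-1}\int\Xi^2$.*

(ii) *If $(uw)^{(2r+1)}\notin L_2$ and the errors are normal, then for every $f$ as above and almost every $\zeta>0$, the sequence $n^{-q/2}(\hat\lambda_n-\lambda_n^*)$ is not tight when the regression function is $\zeta f$.*

Part (i) contains Theorem 2 of [18], with $\lambda_n^*$ read as the exact minimizer, as in the proof given there. Indeed, Rice's assumptions imply ours, and $\hat\lambda_n$ lies in his search interval with probability tending to one. Part (ii) shows that the condition on the kernel cannot be weakened. Its proof combines a change of measure, in the spirit of the lower bounds of [9], with Le Cam's idea that pointwise convergence gives some uniformity at almost every parameter value (see [19, Chapter 8]).

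*Proof.* We begin with facts common to both parts. Let $f_k$ be the Fourier coefficients of $f$, and let $F_n=\sum_kf_{kn}e^{2\pi ikx}$. The aliasing formula $f_{kn}=\sum_jf_{k+jn}$ gives

$$|f_{kn}-f_k|^2\le Cn^{-2r-4}\sum_{j\ne0}|k+jn|^{2r+4}|f_{k+jn}|^2.$$

Hence $F_n^{(r+2)}\to f^{(r+2)}$ in $L_2$ and $\|F_n^{(r)}-f^{(r)}\|=O(n^{-2})$. It follows that $\beta_n(s)=\|\kappa_\lambda*F_n^{(r+2)}\|^2$ satisfies (3.7).

By Parseval's identity and the bound $|t^r\tilde w(t)|\le C/|t|$,

$$\sum_k(2\pi k)^{2r}\tilde w(t_k)^2=\lambda^{2r+1}\|K\|^2(1+O(\lambda/n)).$$

So, with $M_n=MISE_n$ and $Z_n=\lambda_0^4(\hat R_n-E\hat R_n)$, properties (a) and (b) of Lemma 3 hold with $\nu_n=\hat\nu_n=1$. Moreover,

$$Z_n'(s)=\frac{\lambda_0^4\lambda^{2r}}n\sum_k\Xi(t_k)\big\{|\hat\varepsilon_k|^2-\sigma^2+2\sqrt n\operatorname{Re}(\bar f_{kn}\hat\varepsilon_k)\big\}. \tag{5.2}$$

We have $\Xi(t)=O(t^{2r+4})$ at $0$ and $\Xi(t)=O(|t|^{r+1})$ at infinity. Thus $\Xi(t)^2/t^{2r+4}$ is bounded and vanishes at $0$. Since $F_n^{(r+2)}$ converges in $L_2$,

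$$\sum_k\Xi(t_k)^2|f_{kn}|^2=o(\lambda^{-2r-4})\quad\text{uniformly in }\lambda. \tag{5.3}$$

The linear part of (5.2) therefore has standard deviation $o(\lambda_0^4n^{-1/2}\lambda^{r-2})$.

*Proof of* (i). Here $\Xi$ is the Fourier transform of an $L_2$ function supported in $[-2,2]$. So $\Xi$ is bounded, and $\sum_{k\in\mathbb Z}\Xi(t_k)^2=\lambda\omega_1^2$ for $\lambda\ge4$. Comparing this identity with Riemann sums over $|k|\le T\lambda$ gives

$$\lim_{T\to\infty}\limsup_{\lambda\to\infty}\ \lambda^{-1}\sum_{|k|>T\lambda}\Xi(t_k)^2=0. \tag{5.4}$$

Write $\sum_k\Xi(t_k)|\hat\varepsilon_k|^2=\varepsilon^TA\varepsilon$, where $A$ is the real symmetric circulant with eigenvalues $\Xi(t_k)$. The variance of this form is at most $C\|A\|_F^2\le C\lambda$. With (5.3) and (4.4), this gives property (c) for $p=2$ and $\omega(t)=\omega_1t$.

By (5.4) and the continuity of $\Xi$, the same variance bound applied to differences shows that $\lambda_0^{1/2}\|Z_n'(s)-Z_n'(s_n)\|_2\to0$ as $s,s_n\to0$. Hence

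$$X_n(t)=\frac{t\,Z_n'(s_n)}{2(2r+5)\beta a_n}+o_p(1).$$

By (5.4) and the Cauchy–Schwarz inequality, the common diagonal entry $n^{-1}\sum_k\Xi(t_k)$ of $A$ is $o((\lambda/n)^{1/2})$. The diagonal therefore contributes variance $o(\lambda)$. The rest of $A$ has bounded spectral norm and squared Frobenius norm asymptotic to $\lambda\omega_1^2$. De Jong's theorem gives

$$\lambda_0^{1/2}Z_n'(s_n)\to N(0,2\sigma^4\theta^{4r+10}\omega_1^2).$$

By (2.2) and (4.1), this is property (d) with $H=1$. Lemma 3 proves (i).

*Proof of* (ii). Suppose that tightness holds for a set of $\zeta$ of positive measure. Then there are $M>0$ and a set $\mathcal A$ of positive measure, contained in a compact subinterval of $(0,\infty)$, such that

$$P_\zeta\big(|\log(\hat\lambda_n/\lambda_n^*)|>Mn^{-q/2}\big)\le\tfrac15\qquad\text{for all }\zeta\in\mathcal A\text{ and all large }n. \tag{5.5}$$

By Steinhaus's theorem, the difference set of $\log\mathcal A$ contains a neighborhood of $0$. For large $n$ we may therefore choose $\zeta_n,\zeta_n'\in\mathcal A$ with $\log(\zeta_n'/\zeta_n)=(2M/q)n^{-q/2}$. Passing to a subsequence and rescaling $f$, we may assume that $\zeta_n\to1$.

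For the regression function $\zeta f$, the scaled risk is $\zeta^2m_n(s;\zeta^{-2})$ plus a negligible term. By implicit differentiation, the minimizer of $m_n(\cdot\,;\nu)$ has derivative $-q+o(1)$ with respect to $\nu$, as $\nu\to1$. Thus (4.3) gives

$$\log\lambda_n^*(\zeta_n')-\log\lambda_n^*(\zeta_n)=(4M+o(1))\,n^{-q/2}. \tag{5.6}$$

Let $I_T=(2\pi)^{-1}\int_{-T}^T\Xi^2$, which tends to infinity with $T$. For constants $B$ and $T$ to be chosen, set

$$\xi_k=-BI_T^{-1}\lambda_0^{-1/2}\,\Xi(2\pi k/\lambda_0)\,1\{2\pi|k|\le T\lambda_0\}.$$

From a single error vector construct two real data sets,

$$\hat y_k^{(1)}=\zeta_n'\sqrt n\,f_{kn}+\hat\varepsilon_k,\qquad \hat y_k^{(2)}=\zeta_n\sqrt n\,f_{kn}+(1+\xi_k)^{1/2}\hat\varepsilon_k.$$

Let $\hat s_1$ and $\hat s_2$ be the values of $s$ that they select. Let $Q(s)$ be $\lambda_0^4$ times the second criterion minus the first. The definition of the minimizers gives

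$$Q(\hat s_1)-Q(\hat s_2)\ge0. \tag{5.7}$$

On the other hand,

$$Q'(s)=\frac{\lambda_0^4\lambda^{2r}}n\sum_k\Xi(t_k)\Big\{\xi_k|\hat\varepsilon_k|^2+(\zeta_n^2-\zeta_n'^2)\,n|f_{kn}|^2+2\big[\zeta_n(1+\xi_k)^{1/2}-\zeta_n'\big]\sqrt n\operatorname{Re}(\bar f_{kn}\hat\varepsilon_k)\Big\}.$$

Fix $B$ and $T$, and let $s\to0$ as $n\to\infty$. The three terms behave as follows.

- The first has mean $-(B\sigma^2\theta^{2r+5}+o(1))\lambda_0^{-1/2}$, by Riemann approximation, and standard deviation $O(1/\lambda_0)$.
- The second equals $(\zeta_n^2-\zeta_n'^2)\,[e^{-4s}\beta_n(s)]'$, which is asymptotic to $(16\beta M/q)n^{-q/2}$.
- The third has mean zero and, by (5.3), standard deviation $o(1/\lambda_0)$.

We can therefore choose $B$, independently of $T$, so that for large $n$

$$EQ'(s)\le-\lambda_0^{-1/2},\qquad \|Q'(s)-EQ'(s)\|_2=O(1/\lambda_0). \tag{5.8}$$

The Kullback–Leibler divergence of the law of $y^{(2)}$ from $P_{\zeta_n}$ is

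$$\tfrac12\sum_k[\xi_k-\log(1+\xi_k)]\to\frac{B^2}{4I_T}.$$

By Pinsker's inequality we can now choose $T$ so that their total variation distance is eventually at most $\frac15$.

By (5.5) and (5.6), with probability at least $\frac25$ we then have $\hat s_1-\hat s_2\ge Mn^{-q/2}$, with both points in a nonrandom interval of length $7Mn^{-q/2}$ that shrinks to $0$. By (5.8), the integral of $|Q'-EQ'|$ over this interval is $o_p(1/\lambda_0)$. On that event,

$$Q(\hat s_1)-Q(\hat s_2)\le-Mn^{-q/2}\lambda_0^{-1/2}+o_p(1/\lambda_0),$$

which contradicts (5.7). ∎

## 6. Concluding Remarks

The limit law also describes the cost of choosing the bandwidth from the data. Since $m''(0)=4(2r+1)m(0)$, property (a) and Theorem 1 give

$$a_n^{-2}\left[\frac{M_n(\hat\lambda_n)}{M_n(\lambda_n^*)}-1\right]\to2(2r+1)\,T_H^2.$$

Roughness of the kernel thus raises the order of this cost, although it leaves the order of the optimal risk unchanged. For the family in Corollary 2, the smallest integer exponent that retains Rice's rate is $\gamma=2r+1$.

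Some restrictions remain. Theorem 3(ii) applies to all admissible kernels, but identifies no limit. Theorem 1 identifies the limit, but needs $w^{(2r)}\in L_2$ and a regularly varying modulus. Our local polynomial examples are fits to the step function $Y$. Ordinary local polynomial regression on an irregular design, smoothing splines and dependent errors are not covered. Finally, the rates found here describe this particular rule, and are not claimed as lower bounds for other selectors.
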